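# A Short Proof of the Wasserstein Generalization Bound for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Wasserstein bound of Filatrella, Thobaben and Skoglund on the expected generalization error of Hierarchical Federated Learning (HFL). At each node of the sampling tree we draw one test point from the first entry of the supersample. Depending on the selection bit, this point tests either the node or its parent, so one coupling inequality controls each edge. The argument adapts the single-loss technique of Wang and Mao. It keeps the original constant, needs no decoupled copy of the hypothesis, and applies to every finite tree. It also shows that the hierarchical bound is never smaller than the individual-sample Wasserstein bound. In the Gaussian Location Model (GLM), the latter is within a factor $\sqrt2$ of the true error at every depth.

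## I. Introduction

In Federated Learning (FL), one model is trained on data held by many clients [2]. When the clients are themselves random, the data are sampled in stages, and points from the same client are dependent [3]. Grouping clients into random clusters adds further stages.

Filatrella, Thobaben and Skoglund [1] describe such data by a tree. Their main result, [1, Theorem 5], bounds the generalization error for a Lipschitz loss by a sum with one Wasserstein term per node. Their proof decomposes the error by layers and introduces a decoupled copy of the hypothesis at each node. It then adds a term that vanishes by symmetry, and bounds a training part and a ghost part separately with a lemma on averaged losses.

We show that the decoupling, the splitting and the lemma can all be dropped. The risks at the two ends of an edge are the two conditional means of a single random loss, so they can be compared directly. The contributions are:

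- A short, self-contained proof of [1, Theorem 5] with the same constant.
- By the same proof, an extension to unbalanced trees, which [1] leaves for future work.
- A comparison with the individual-sample bound, illustrated in the GLM. The main proof does not depend on it.

Section II discusses earlier work and Section III fixes the model. Section IV states the results, Section V treats the GLM, and Section VI concludes. The proofs are in the appendices.

## II. Related work

### A. Generalization theory

Xu and Raginsky [4] bound the generalization error by the mutual information between the data and the hypothesis. Bu, Zou and Veeravalli [5] refine this to individual samples. The supersample and the conditional mutual information (CMI) framework are due to Steinke and Zakynthinou [6].

Rodríguez-Gálvez et al. [7] prove Wasserstein bounds for i.i.d. data, both for individual samples (their Theorem 1) and for supersamples (their Theorem 3). The latter is the depth-one case of the theorem studied here, and its proof is the decoupling argument that [1] extends.

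The idea of evaluating the loss on one fixed column of the supersample comes from Wang and Mao [8, Section 4], who use it for mutual information bounds. Lu et al. [9] study CMI bounds conditioned on a single entry.

### B. Federated Learning

Yuan et al. [3] split the error of two-stage sampling into a participation gap and an out-of-sample gap. The extension of this telescoping sum to many layers is from [1], and we keep it in a pathwise form.

The closest work in technique is that of Wang, Long and Mao [10, Section 4]. They apply the single-loss idea at both levels of two-stage FL, including a test point from a fixed column of clients, and obtain fast-rate information bounds for bounded losses. That device is therefore not new. Our observation is that it proves the Wasserstein bound of [1] at any depth, with no loss in the constant.

## III. Preliminaries

### A. Notation

We write $P_X$ for the law of $X$ and $P_{Y|X}$ for a conditional law. All spaces are standard Borel, and all kernels, losses and metrics are measurable. For a metric $\rho$ on the hypothesis space $\mathcal W$, the Wasserstein distance $\mathbb W(P,Q)$ is the infimum of $\mathbb E\rho(X,Y)$ over couplings with $X\sim P$ and $Y\sim Q$.

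If $f$ is bounded and $c$-Lipschitz, every coupling satisfies $|\mathbb Ef(X)-\mathbb Ef(Y)|\le c\,\mathbb E\rho(X,Y)$. Hence

$$
\Bigl|\int f\,dP-\int f\,dQ\Bigr|\le c\,\mathbb W(P,Q). \tag{1}
$$

The main proof uses no other property of $\mathbb W$.

### B. Hierarchical Federated Learning setup

Fix a finite tree with root $o$, and let $p(v)$ be the parent of a node $v\ne o$. The root holds a fixed value $\mu_o=D$. Going down the tree, each other node draws

$$
\mu_v\sim K_v(\cdot\mid\mu_{p(v)})
$$

with fresh randomness, where $K_v$ is a kernel. The values $\mu_\lambda\in\mathcal Z$ at the leaves $\lambda$ are the data points. The hypothesis $W$ is drawn from an arbitrary kernel $P_{W|\mu}$, which may read the whole tree $\mu=(\mu_v)_v$.

The leaves have weights $a_\lambda>0$ summing to one. We write $a_v$ for the total weight of the leaves in the subtree rooted at $v$.

The setting of [1, Theorem 5] is the following **regular case**. All leaves have depth $L$, and each node at depth $l-1$ has $n_l$ children, so depth $l$ has $N_l=n_1\cdots n_l$ nodes. Each internal value is the distribution of its children, that is, $K_v(\cdot\mid x)=x$. The leaves have equal weights, so $a_v=1/N_l$ at depth $l$.

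### C. Generalization error

For a loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$, the empirical risk of $w$ is $\sum_\lambda a_\lambda\ell(w,\mu_\lambda)$. Its mean for fixed $w$ is the population risk. With $\mu'$ a copy of $\mu$ independent of $W$, the expected generalization error is

$$
\operatorname{gen}=\sum_\lambda a_\lambda\bigl[\mathbb E\,\ell(W,\mu'_\lambda)-\mathbb E\,\ell(W,\mu_\lambda)\bigr]. \tag{2}
$$

As usual, the expectations in this definition are taken to be finite.

### D. Supersample construction

We use the construction of [1]. At each $v\ne o$, draw a pair $\tilde\mu_v=(\mu_{v,1},\mu_{v,2})$ conditionally i.i.d. from $K_v(\cdot\mid\mu_{p(v)})$. Then draw a fresh uniform $U_v\in\{1,2\}$ and set $\mu_v=\mu_{v,U_v}$. The other entry is the *ghost*. Neither the descendants of $v$ nor the algorithm read the ghost or the bit.

The construction has two immediate properties.

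- **(S1)** $U_v$ is independent of $\tilde\mu_v$.
- **(S2)** Given either value of $U_v$, the pair $(\mu,W)$ has its original law. Given also $(\mu,W)$, the ghost at $v$ has law $K_v(\cdot\mid\mu_{p(v)})$.

The first holds because the bit is drawn afresh after the pair. For the second, fix all the bits. Whatever their values, what remains is the experiment of Section III-B with one extra, unused draw at each node.

Write $P_v^u=P_{W|\tilde\mu_v,U_v=u}$ and $P_v=P_{W|\tilde\mu_v}$. These are functions of $\tilde\mu_v$. The term attached to $v$ is

$$
d_v:=\mathbb E\,\mathbb W\bigl(P_{W|\tilde\mu_v,U_v},P_{W|\tilde\mu_v}\bigr)
=\tfrac12\,\mathbb E\bigl[\mathbb W(P_v^1,P_v)+\mathbb W(P_v^2,P_v)\bigr], \tag{3}
$$

where the equality uses (S1).

## IV. Main results

We first state the hierarchical bound and then compare it with a bound that involves only the leaves.

### A. Wasserstein distance bounds

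**Assumption 1 (Lipschitz loss).** There is $L_{\rm Lip}>0$ such that $|\ell(w,z)-\ell(w',z)|\le L_{\rm Lip}\,\rho(w,w')$ for all $w,w',z$.

**Theorem 2.** *Under Assumption 1, for every finite tree and every algorithm,*

$$
|\operatorname{gen}|\le B_{\rm tree}:=2L_{\rm Lip}\sum_{v\ne o}a_v\,d_v .
$$

*In the regular case this gives [1, Theorem 5]:*

$$
|\operatorname{gen}|\le 2L_{\rm Lip}\sum_{l=1}^L\frac1{N_l}\sum_{v\text{ at depth }l}\mathbb E\,\mathbb W\bigl(P_{W|\tilde\mu_v,U_v},P_{W|\tilde\mu_v}\bigr).
$$

The proof, in Appendix B, draws a test point from the first entry $\mu_{v,1}$ without looking at $U_v$. If $U_v=1$, this is a test point for $v$. If $U_v=2$, it is a test point for the parent of $v$. Inequality (1) then bounds the change of risk along the edge by $2L_{\rm Lip}d_v$.

**Remark 3.** The proof shares three things with [1]: a telescoping sum, the law of the ghost, and inequality (1), which is the easy half of Kantorovich–Rubinstein duality. The other steps compare as follows.

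| Step in [1] | In the present proof |
|---|---|
| Decompose by layers, using constant branching (Proposition 3) | Follow one path, in any tree |
| Construct a copy $W'$ decoupled from the bit | Not needed |
| Add a term in $W'$ and show that it vanishes | Not needed |
| Split into a training loss and a ghost loss | There is only one loss |
| Show that averaged losses are Lipschitz (Lemma 7) | Not needed, as the loss is evaluated at one point |

The CMI form of the bound, [1, Corollary 6], follows in the usual way. Let $I_v=\frac12\sum_{u}D_{\rm KL}(P_v^u\|P_v)$ be the mutual information between $W$ and $U_v$ at the realized value of $\tilde\mu_v$.

**Corollary 4.** *For any loss with values in $[0,1]$,*

$$
|\operatorname{gen}|\le\sum_{v\neq o}a_v\,\mathbb E\sqrt{2I_v}.
$$

### B. Comparison with the individual-sample bound

Define

$$
B_{\rm leaf}:=L_{\rm Lip}\sum_\lambda a_\lambda\,\mathbb E\,\mathbb W(P_{W|\mu_\lambda},P_W).
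$$

**Proposition 5.** *Suppose that Assumption 1 holds, $\mathcal W$ is Polish and $\rho$ is lower semicontinuous. Then*

$$
|\operatorname{gen}|\le B_{\rm leaf}\le B_{\rm tree}.
$$

The first inequality is [7, Theorem 1], whose argument does not need independent data. The second comes from the same test point that proves Theorem 2.

## V. Gaussian Location Model

We compare the two bounds on the example of [1]. The tree and the weights are regular, $\mu_o=\theta\in\mathbb R$, and a node at depth $l$ draws $\mu_v\sim\mathcal N(\mu_{p(v)},\sigma_l^2)$ with $\sigma_l>0$. The hypothesis is the mean of the leaves, the loss is $|w-z|$, and $\rho$ is the usual distance, so $L_{\rm Lip}=1$. Put

$$
V=\sum_l\sigma_l^2,\qquad \Delta=\sum_l\frac{\sigma_l^2}{N_l},\qquad t=\frac\Delta V\le\frac1{n_1}.
$$

The true error and the hierarchical bound are

$$
\operatorname{gen}=\sqrt{\tfrac2\pi}\bigl(\sqrt{V+\Delta}-\sqrt{V-\Delta}\bigr),\qquad
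B_{\rm tree}=\frac2{\sqrt\pi}\sum_l\frac{\sigma_l}{N_l}. \tag{4}
$$

Both expressions appear in [1], the second as an upper estimate. With equal variances they give $B_{\rm tree}\ge\sqrt L\,\operatorname{gen}$, which is the loss in depth noted there. In contrast, for all depths, variances and branching factors,

$$
\operatorname{gen}\le B_{\rm leaf}\le\sqrt{\frac{2}{1+\sqrt{1-t}}}\;\operatorname{gen}\le\sqrt2\,\operatorname{gen}. \tag{5}
$$

In particular, $B_{\rm leaf}/\operatorname{gen}\to1$ as $n_1\to\infty$, uniformly in the other parameters. Appendix C contains the computations.

## VI. Discussion

The hierarchical Wasserstein bound is a triangle inequality along each path from the root to a leaf, with one test point per edge. Each edge is handled on its own, so the shape of the tree plays no role.

Proposition 5 clarifies what the bound offers. It attributes the error to individual nodes and leads to finite CMI terms, but it cannot improve numerically on the individual-sample Wasserstein bound. We have not revisited the privacy results of [1].

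## Appendix A. Extra preliminaries

Expectations of $\mathbb W$ are well defined in $[0,\infty]$. Indeed, $\mathbb W$ is the infimum of a Borel function over the sections of a Borel set, so it is universally measurable.

The following standard facts are used for Corollary 4 and Proposition 5. Theorem 2 does not use them.

- **Total variation.** For the discrete metric, $\mathbb W(P,Q)=\|P-Q\|_{\rm TV}$. By Pinsker's inequality this is at most $\sqrt{D_{\rm KL}(P\|Q)/2}$.
- **Triangle inequality and convexity.** For a lower semicontinuous metric on a Polish space, $\mathbb W$ satisfies the triangle inequality, by the gluing lemma [11, Chapter 1]. Moreover, $\mathbb W(\mathbb EP,\mathbb EQ)\le\mathbb E\,\mathbb W(P,Q)$ for random probability measures $P,Q$ [11, Theorem 4.8].

## Appendix B. Proofs of the main results

**Proof of Theorem 2.** Clipping $\ell$ to $[-M,M]$ preserves Assumption 1 and does not affect $d_v$. By dominated convergence in (2), we may assume that $\ell$ is bounded.

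Fix a leaf $\lambda$ with path $o=v_0,\dots,v_m=\lambda$. To *grow a test point* from a value at $v_l$ means to apply the kernels $K_{v_{l+1}},\dots,K_{v_m}$ to it in turn, with fresh randomness. Let $Z_l$ be grown from $\mu_{v_l}$, and put $r_l=\mathbb E\,\ell(W,Z_l)$. Then $Z_m=\mu_\lambda$, while $Z_0$ is a copy of $\mu_\lambda$ independent of $W$. So the bracket in (2) equals $r_0-r_m$.

Let $v=v_l$ with $l\ge1$, and grow $T$ from the first entry $\mu_{v,1}$. If $U_v=1$, this entry is $\mu_v$. If $U_v=2$, it is the ghost, and drawing the ghost is the first step of growing a test point from $\mu_{v_{l-1}}$. Thus (S2) gives

$$
P_{W,T\mid U_v=1}=P_{W,Z_l},\qquad P_{W,T\mid U_v=2}=P_{W,Z_{l-1}}. \tag{6}
$$

The point $T$ is a function of $\tilde\mu_v$ and fresh randomness. Hence, given $U_v=u$, the pair $(\tilde\mu_v,T)$ keeps its unconditional law by (S1), and $W$ given this pair has law $P_v^u$. Therefore

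$$
\begin{aligned}
|r_l-r_{l-1}|
&=\Bigl|\mathbb E\Bigl[\int\ell(w,T)\,P_v^1(dw)-\int\ell(w,T)\,P_v^2(dw)\Bigr]\Bigr|\\
&\le L_{\rm Lip}\,\mathbb E\bigl[\mathbb W(P_v^1,P_v)+\mathbb W(P_v^2,P_v)\bigr]
=2L_{\rm Lip}\,d_v ,
\end{aligned}
$$

where (1) compares each integral with $\int\ell(w,T)\,P_v(dw)$.

Summing along the path gives $|r_0-r_m|\le2L_{\rm Lip}\sum_{l=1}^m d_{v_l}$. Multiply by $a_\lambda$ and sum over the leaves. Each node $v$ receives total weight $a_v$, which proves the theorem. ∎

**Proof of Corollary 4.** A loss in $[0,1]$ is $1$-Lipschitz for the discrete metric. For this metric, (3) and the inequalities of Pinsker and Cauchy–Schwarz give

$$
2d_v\le\mathbb E\sum_{u=1}^2\sqrt{\tfrac12D_{\rm KL}(P_v^u\|P_v)}\le\mathbb E\sqrt{2I_v}.
$$

Now apply Theorem 2. ∎

**Proof of Proposition 5.** We may again take $\ell$ bounded. The bracket in (2) equals

$$
\mathbb E\Bigl[\int\ell(w,\mu_\lambda)\,P_W(dw)-\int\ell(w,\mu_\lambda)\,P_{W|\mu_\lambda}(dw)\Bigr],
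$$

so (1) gives the first inequality.

For the second, keep the notation of the proof of Theorem 2. The points $Z_0,\dots,Z_m$ and $T$ all have the law $\nu$ of $\mu_\lambda$. Put $Q_l(z)=P_{W|Z_l=z}$, so that $Q_0(z)=P_W$ and $Q_m(z)=P_{W|\mu_\lambda=z}$. By (6) and the conditional laws stated after it, almost surely

$$
Q_l(T)=\mathbb E[P_v^1\mid T],\qquad Q_{l-1}(T)=\mathbb E[P_v^2\mid T].
$$

Convexity conditionally on $T$, followed by the triangle inequality through $P_v$, yields

$$
\int\mathbb W\bigl(Q_l(z),Q_{l-1}(z)\bigr)\,\nu(dz)\le\mathbb E\,\mathbb W(P_v^1,P_v^2)\le2d_{v_l}.
$$

The triangle inequality along $Q_0(z),\dots,Q_m(z)$ now gives $\mathbb E\,\mathbb W(P_{W|\mu_\lambda},P_W)\le2\sum_{l=1}^m d_{v_l}$. Multiply by $L_{\rm Lip}a_\lambda$ and sum over the leaves. ∎

## Appendix C. Computations for the Gaussian Location Model

**The true error.** The increments $\mu_v-\mu_{p(v)}$ are independent centered Gaussians, and $W=\theta+\sum_{v\ne o}a_v(\mu_v-\mu_{p(v)})$. Hence

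$$
\operatorname{Var}\mu_\lambda=V,\qquad\operatorname{Var}W=\operatorname{Cov}(W,\mu_\lambda)=\Delta .
$$

So $W-\mu'_\lambda$ and $W-\mu_\lambda$ are centered Gaussians with variances $V+\Delta$ and $V-\Delta$. Since $\mathbb E|\mathcal N(0,s^2)|=s\sqrt{2/\pi}$, the first formula in (4) follows.

Put $g=\sqrt{2/\pi}\,\Delta/\sqrt V$. From $\sqrt{2V}\le\sqrt{V+\Delta}+\sqrt{V-\Delta}\le2\sqrt V$ we obtain

$$
g\le\operatorname{gen}\le\sqrt2\,g. \tag{7}
$$

**The hierarchical bound.** For $v$ at depth $l$, write $W=\mu_v/N_l+A$. The variable $A$ involves only the leaves outside the subtree of $v$ and the increments strictly below $v$, so $(A,\tilde\mu_v)$ is independent of $U_v$. Thus $P_v^1$ is the translate of $P_v^2$ by $\delta=(\mu_{v,1}-\mu_{v,2})/N_l$, and $P_v$ is their equal mixture.

Moving half of the mass gives $\mathbb W(P_v^u,P_v)\le|\delta|/2$, and comparing means gives the reverse inequality. Hence $2d_v=\mathbb E|\delta|=2\sigma_l/(\sqrt\pi N_l)$, which proves the second formula in (4). With equal variances, $B_{\rm tree}=\sqrt{2L}\,g\ge\sqrt L\,\operatorname{gen}$ by (7).

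**The individual-sample bound.** We have

$$
P_W=\mathcal N(\theta,\Delta),\qquad P_{W|\mu_\lambda}=\mathcal N\bigl(\theta+t(\mu_\lambda-\theta),\,\Delta(1-t)\bigr).
$$

Couple these laws through one standard Gaussian $G$ independent of $\mu_\lambda$. The coupled variables differ by $t(\mu_\lambda-\theta)+\sqrt\Delta(\sqrt{1-t}-1)G$. This is a centered Gaussian with variance

$$
t^2V+\Delta\bigl(1-\sqrt{1-t}\bigr)^2=2\Delta\bigl(1-\sqrt{1-t}\bigr)=\frac{\Delta^2}{V}\cdot\frac{2}{1+\sqrt{1-t}} .
$$

Therefore $B_{\rm leaf}\le g\sqrt{2/(1+\sqrt{1-t})}$. Together with (7) and Proposition 5, this proves (5).
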